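# Online Multiple Kernel Classification with Arbitrary Kernel Families

Claude

*Autonomous unpublished manuscript*

**Abstract** The mistake bound of Hoi et al. (2013) for Online Multiple Kernel Classification (OMKC) charges ln m for a pool of m kernels. It therefore ignores the structure of the pool and is void when the pool is infinite. We replace ln m by a combinatorial parameter, the **anchored dimension**, which never exceeds log₂ m and is finite for many infinite families. For any kernel family, a deterministic learner makes at most (1+ε)F + O_ε(Δ+1) mistakes. Here F is the regularized hinge loss of any comparator, and Δ is the anchored dimension at a scale determined by ε and the comparator's norm. When a bias term is available, this bound is finite for exactly those families that can be learned online at every margin. We also determine the worst-case number of mistakes on separable data, up to absolute constants, jointly in the norm, the scale, the dimension and the number of kernels. The results concern mistake bounds, and the learners are not computationally efficient.

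**Keywords** Online Learning · Multiple Kernels · Infinite Kernel Families · Mistake Bounds · Sequential Fat-Shattering Dimension

## 1 Introduction

An online kernel classifier is only as good as its kernel, and a suitable kernel is rarely known before the data arrive. OMKC (Jin et al. 2010; Hoi et al. 2013) handles this by training one Perceptron for each of m kernels and combining them with Hedge. Theorem 1 of Hoi et al. (2013) bounds its number of mistakes, for a parameter β ∈ (0,1), by

$$M\le \frac{2\ln(1/\beta)}{1-\beta}\,\min_{\kappa,f}F(\kappa,f)+\frac{2\ln m}{1-\beta},\tag{1}$$

where F(κ,f) is the squared norm of f plus twice its cumulative hinge loss.

The coefficient of F in (1) exceeds 2, but for a finite pool standard tools reduce it to 1 (Section 4.3). The more serious limitation is the term ln m, which counts kernels however closely they are related. Natural families, such as Gaussian kernels with a learned metric, are infinite and need not even have a finite net. Hoi et al. (2013, Section 6) list infinitely many kernels as an open direction.

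We give a bound that applies to every family. The idea is that a large-margin learner consults its kernel only through a few support vectors. It therefore suffices to measure the complexity of the family as seen from a bounded number of points, which we call anchors. This leads to three results.

1. The term ln m can be replaced by the anchored dimension, with coefficient 1+ε on F (Theorem 1). The learner needs no knowledge of the horizon, the norm or the loss.
2. For comparators of norm B, a finite dimension at any scale below 1/B² suffices, and this threshold is exact. Below it, the upper and lower bounds match up to absolute constants (Theorems 2 and 3).
3. With a bias term, finiteness of the dimension is necessary as well as sufficient for learnability (Theorem 4).

After reviewing earlier work in Section 2, we present the framework and the main theorem in Section 3 and the algorithms in Section 4. Section 5 treats optimality and examples, and Sections 6 and 7 give open questions and conclusions.

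## 2 Related Work

We describe the closest results and the techniques that we borrow.

### 2.1 Online Learning

Our master algorithm is a weighted halving rule (Littlestone 1988; Littlestone and Warmuth 1994). Its components use the Perceptron argument (Novikoff 1962), the Passive-Aggressive update (Crammer et al. 2006), and a mixability inequality in the manner of Vovk (1998). The device of guessing the rounds in which a simulated learner must be corrected comes from Cesa-Bianchi et al. (1996) and Ben-David et al. (2009).

Rakhlin et al. (2015) developed the sequential fat-shattering dimension and margin bounds for general function classes. Their bounds are stated in terms of the complexity of the whole class of predictors, which is what we need to control through the kernels. Our dimension is a variant of theirs with a constraint on each path, and our estimator adapts the standard optimal algorithm to that constraint. The counting in Proposition 1 parallels the closure bound of Ghazi et al. (2021). One of our lower bounds adapts the random constructions for k-fold unions of Eisenstat and Angluin (2007) and Eisenstat (2009) to disjoint unions.

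### 2.2 Kernel Learning

For finite pools, group-norm methods compete with combinations of kernels at a logarithmic cost in m (Jie et al. 2010; Kakade et al. 2012). Foster et al. (2017) adapt to both the kernel and the norm, paying for the logarithm of the kernel's index. Zhang et al. (2021) obtain O(√T) regret for selection in a continuous kernel space under additional assumptions. None of these works determines which families are learnable.

The closest result is in the batch setting. Srebro and Ben-David (2006) proved an estimation bound with complexity Õ(d+B²) for families of pseudodimension d at margin 1/B; see also Ying and Campbell (2009). We follow them in seeking a bound that is additive in the margin and the complexity of the family. Their parameter does not characterize the online problem, however. Section 5.4 shows that finite pseudodimension is not sufficient, and that finiteness of its direct sequential analogue is not necessary.

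## 3 Proposed Framework for Online Classification with a Kernel Family

### 3.1 Problem Setting and the Anchored Dimension

Let 𝒦 be a nonempty family of positive semidefinite kernels on a set 𝒳, with κ(x,x) ≤ 1 and hence |κ| ≤ 1. In round t the learner sees x_t, predicts a label, and receives y_t ∈ {−1,+1}. We write M for its number of mistakes. For κ ∈ 𝒦 and f in the reproducing kernel Hilbert space ℋ_κ, let

$$F(\kappa,f)=\|f\|_{\mathcal H_\kappa}^2+2\sum_{t=1}^T\max\{0,\,1-y_tf(x_t)\}.$$

A *probe* u = (c,x) consists of a point x and a finitely supported function c: 𝒳 → ℝ with Σ_z |c(z)| ≤ 1. Its *anchors* are the points in the support of c, and its value under κ is

$$\kappa[u]=\sum_z c(z)\,\kappa(z,x)\in[-1,1].$$

An *entry probe* has a single anchor z with coefficient 1, so its value is κ(z,x).

Consider a complete binary tree whose internal nodes each carry a probe u and a threshold s, with outgoing edges marked +1 and −1. For α ≥ 0, a set V ⊆ 𝒦 *α-shatters* the tree if every root-to-leaf path has a witness κ ∈ V such that

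$$\sigma\,(\kappa[u]-s)>\alpha$$

at each node (u,s) of the path, where σ is the mark of the edge taken.

**Definition 1** The *anchored dimension* Δ_n(α) is the supremum of the depths of trees α-shattered by 𝒦 in which the probes on each path have at most n anchors altogether.

We also use two simpler parameters, defined by trees of entry probes.

- The *entry dimension* d(α) places no limit on the number of anchors.
- The *one-anchor dimension* a(α) requires all probes in the tree to have the same anchor.

Different paths need different witnesses, so all three parameters are at most log₂|𝒦|.

### 3.2 The Proposed Framework

A *generator* G is a randomized procedure that reads instances one at a time and, after each, either writes a label or halts for good. For a list S = ((x_1,y_1),…,(x_j,y_j)), let P_G(S) be the probability that G writes y_1,…,y_j on reading x_1,…,x_j. The *gain* of G on S is

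$$\Gamma_G(S)=\ln\big(2^{|S|}P_G(S)\big).$$

Algorithm 1 uses only these probabilities, so it is deterministic.

> **Algorithm 1** Master algorithm
>
> INPUT: countably many generators G, with weights w_G > 0 of sum at most 1.
>
> 1. Let P = Σ_G w_G P_G, and let S be the empty list.
> 2. On receiving x_t, predict a label y that maximizes P(S,(x_t,y)), preferring +1 in a tie.
> 3. If the prediction is wrong, append (x_t,y_t) to S. Return to step 2.

**Lemma 1** *At all times, Γ_G(S) ≤ ln(1/w_G) for every G.*

*Proof* We have P(S,(x,+1)) + P(S,(x,−1)) ≤ P(S), so each mistake at least halves P(S). Hence w_G P_G(S) ≤ P(S) ≤ 2^{−|S|}. ∎

Our generators simulate a kernel learner without knowing the kernel, by estimating the probes they need. Fix n and α with Δ_n(α) < ∞. For V ⊆ 𝒦 and A ⊆ 𝒳 with |A| ≤ n, let dim(V,A) be the largest depth of a tree α-shattered by V in which A and the anchors of any one path comprise at most n points. Put dim(∅,A) = −1. This quantity cannot increase when V shrinks or A grows, and dim(𝒦,∅) = Δ_n(α). For a probe u, write

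$$V_\pm(s)=\{\kappa\in V:\ \pm(\kappa[u]-s)>\alpha\}.$$

> **Algorithm 2** Estimator for a sequence of probes with at most n anchors in total
>
> INPUT: n, α and p ∈ (0,1). Initially V = 𝒦 and A = ∅. On receiving a probe u:
>
> 1. Add the anchors of u to A.
> 2. Take the smallest s for which dim(V_+(s),A) and dim(V_−(s),A) are both less than dim(V,A). If V is empty, take s = 0.
> 3. Draw a *hint* ξ ∈ {0,+,−} with probabilities 1−p, p/2, p/2.
> 4. If ξ = 0, return s. Otherwise replace V by V_ξ(s) and go to step 2.

The *truthful* hint for κ is + if κ[u] > s+α, is − if κ[u] < s−α, and is 0 otherwise.

**Lemma 2** *Step 2 is well defined. Fix κ ∈ 𝒦, and suppose J probes, possibly chosen adaptively, are processed with truthful hints. Then each returned value is within α of κ[u], and the product of the probabilities of the hints is at least $(1-p)^J(p/2)^{\Delta_n(\alpha)}$.*

*Proof* Let V ≠ ∅, let k = dim(V,A), and put I_± = {s : dim(V_±(s),A) = k}. These two sets have the following properties.

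- I_+ contains every s < −1−α, and I_− contains every s > 1+α.
- Both are open. A shattered tree needs finitely many witnesses, and their strict inequalities survive a small change of s.
- They are disjoint. Otherwise two trees of depth k could be joined under the root (u,s). The anchors of u lie in A, so this would give dim(V,A) ≥ k+1.

Since ℝ is connected, the complement of I_+ ∪ I_− is nonempty. It is compact, so it has a smallest element.

Truthful hints keep κ in V, and each nonzero hint lowers dim(V,A). There are thus at most Δ_n(α) nonzero hints and exactly J zero hints. A truthful zero hint means |s−κ[u]| ≤ α. ∎

The same construction and proof apply to arbitrary entry probes with d(α) in place of Δ_n(α). They also apply to entry probes with one fixed anchor, with a(α) in place of Δ_n(α).

With the generators of Section 4, Algorithm 1 yields our main result.

**Theorem 1** *Let 𝒦 be any kernel family and let 0 < ε ≤ 1. There is a deterministic learner, depending only on 𝒦 and ε, such that for every sequence of examples, every κ ∈ 𝒦 and every f ∈ ℋ_κ,*

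$$M\le(1+\varepsilon)\,F(\kappa,f)+\frac{43}{\varepsilon}\ln\frac{32}{\varepsilon}\cdot\big(\Delta_n(\alpha)+1\big),\tag{2}$$

*where*

$$n=\lceil(10/\varepsilon)^5\rceil\cdot\max\{1,\lceil\|f\|^2\rceil\},\qquad \alpha=\frac{\varepsilon}{32n}.$$

*If |𝒦| = m is finite, the same learner also satisfies M ≤ F(κ,f) + 8 ln(2m).*

The proof is in Appendix A. The second term of (2) depends on neither T nor the loss of f. For fixed ε it is O(ln 2m) on every finite pool, and it can stay bounded as m → ∞.

The coefficient of F cannot be less than 1. For the single kernel 1[x=x′], an adversary can force a deterministic learner to err on each of T distinct points, while Δ_n(α) = 0 and some f has F = T.

## 4 Algorithms for Arbitrary Kernel Families

Throughout this section,

$$0<\gamma\le\tfrac14,\qquad p=\gamma^2/8,\qquad \lambda=\ln(4/\gamma),\qquad \Delta=\Delta_n(\alpha)<\infty.$$

Thus ln(2/p) = 2λ and ln(1−p) ≥ −γ²/4. Each generator has its own copy of Algorithm 2. To bound its gain from below, we exhibit one run that writes the labels of S and multiply the probabilities of that run's random choices.

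### 4.1 Generation by Passive-Aggressive Updating

The first generator gives the sharp constant on the norm, but lasts only n steps. Define

$$\varphi(v)=\max_{0\le\tau\le1}\{2\tau(1-v)-\tau^2\}=\begin{cases}1-2v,&v\le0,\\(1-v)^2,&0\le v\le1,\\0,&v\ge1.\end{cases}$$

> **Algorithm 3** Generator PA(n,α,γ)
>
> For j = 1,…,n, on reading x_j:
>
> 1. Estimate the probe $\frac1n\sum_{i<j}\tau_iy_i\kappa(x_i,x_j)$, and let r_j be n times the estimate.
> 2. Write y ∈ {−1,+1} with probability ½ exp((1−φ(y r_j))/8). With the remaining probability, halt.
> 3. Let y_j be the label written, and set τ_j = min{1, max{0, 1−y_j r_j}}.
>
> Halt after step n.

The probabilities in step 2 sum to at most 1. Indeed, for v = |r_j| ≤ 1, the inequality eˣ ≤ 1+x+x² on [−1,1] gives

$$e^{(2v-v^2)/8}+e^{-v/4}\le2-\frac{v^2}{8}+2\Big(\frac v4\Big)^2=2.$$

For v ≥ 1, the sum of the two probabilities decreases with v.

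**Lemma 3** *Suppose nα ≤ γ/4, and let S be a subsequence of the examples of length M ≤ n. For all κ ∈ 𝒦 and f ∈ ℋ_κ,*

$$\Gamma_{\rm PA}(S)\ge\tfrac18\big((1-\gamma)M-F(\kappa,f)\big)-2\Delta\lambda.$$

*Proof* Take the run that writes the labels of S and whose hints are truthful for κ. Put g_j = Σ_{i<j} τ_i y_i κ(x_i,·), and let ℓ_j be the hinge loss of f on the j-th example of S. Lemma 2 gives |r_j − g_j(x_j)| ≤ nα. Since τ_j attains the maximum that defines φ(y_j r_j),

$$\begin{aligned}\|g_j-f\|^2-\|g_{j+1}-f\|^2&=2\tau_jy_j\big(f(x_j)-g_j(x_j)\big)-\tau_j^2\kappa(x_j,x_j)\\&\ge2\tau_j(1-\ell_j-y_jr_j-n\alpha)-\tau_j^2\\&\ge\varphi(y_jr_j)-2\ell_j-\gamma/2.\end{aligned}$$

Summing gives Σ_j φ(y_j r_j) ≤ F(κ,f) + γM/2. Including the probability of the hints,

$$\Gamma_{\rm PA}(S)\ge\tfrac18\big(M-F(\kappa,f)-\gamma M/2\big)-\gamma^2M/4-2\Delta\lambda.$$

The claim follows from γ²/4 ≤ γ/16. ∎

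### 4.2 Generation by Selective Updating

On a long noisy sequence, updating in every step would exhaust the anchors. The second generator instead guesses which examples are worth storing.

> **Algorithm 4** Generator SP(n,α,γ), a selective Perceptron
>
> Keep a list (z_1,σ_1),…,(z_k,σ_k), initially empty. On reading x:
>
> 1. Estimate the probe $\frac1{\max\{k,1\}}\sum_{i\le k}\sigma_i\kappa(z_i,x)$. Let ŷ be the sign of the estimate, with sign(0) = +1.
> 2. Write ŷ with probability (1+γ)/2, and −ŷ otherwise.
> 3. If −ŷ was written, then with probability p store (x,−ŷ). Halt if this would make k > n.

For B ≥ 1 and 0 ≤ α < 1/B², define

$$N=N(B,\alpha)=\frac{B^2(1-\alpha)}{1-\alpha B^2}.\tag{3}$$

We always have N ≥ B², and N ≤ 2B² when α ≤ 1/(2B²).

**Lemma 4** *Let n ≥ ⌊N⌋, κ ∈ 𝒦, and f ∈ ℋ_κ with ‖f‖ ≤ B. If S has length M and at most E of its examples satisfy y f(x) < 1, then*

$$\Gamma_{\rm SP}(S)\ge\gamma\big((1-\gamma)M-2(1+\gamma)E\big)-3(N+\Delta)\lambda.$$

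*Proof* Take the run that has truthful hints for κ, writes the labels of S, and stores (x,y) exactly when y ≠ ŷ and y f(x) ≥ 1. Put g_k = Σ_{i≤k} σ_i κ(z_i,·).

When (x,y) is chosen as the (k+1)-st stored example, y times the estimate is at most 0. Hence y g_k(x) ≤ αk, and so ‖g_{k+1}‖² ≤ ‖g_k‖² + 2αk + 1. It follows that

$$k\le\langle f,g_k\rangle\le B\sqrt{k+\alpha k(k-1)},$$

which rearranges to k ≤ N. This applies to every attempt to store an example, so the run never halts.

In this run y ≠ ŷ in at most E+N steps. The storage decisions have probability at least p^N(1−p)^M, and the hints have probability at least (1−p)^M(p/2)^Δ. Therefore

$$\Gamma_{\rm SP}(S)\ge M\ln(1+\gamma)-\frac{\gamma^2M}{2}-(E+N)\ln\frac{1+\gamma}{1-\gamma}-2(N+\Delta)\lambda.$$

To finish, use ln(1+γ) ≥ γ−γ²/2 and ln((1+γ)/(1−γ)) ≤ 2γ(1+γ) ≤ λ. ∎

Used alone, this generator gives a bound at every scale below 1/B². It charges each margin violation a constant, however large the hinge loss.

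**Theorem 2** *Let B ≥ 1, 0 ≤ α < 1/B² and 0 < ε ≤ 1. There is a deterministic learner such that, for every sequence, every κ ∈ 𝒦 and every f ∈ ℋ_κ with ‖f‖ ≤ B,*

$$M\le(2+\varepsilon)\,\big|\{t:y_tf(x_t)<1\}\big|+\frac{19}{\varepsilon}\ln\frac{20}{\varepsilon}\cdot\big(N+\Delta_{\lfloor N\rfloor}(\alpha)\big).$$

*Proof* We may assume the dimension is finite. Run Algorithm 1 with the single generator SP(⌊N⌋,α,γ), where γ = ε/5, with weight 1. Its gain on the list of mistakes is at most 0 by Lemma 1. Apply Lemma 4 and divide by γ(1−γ), noting that 2(1+γ)/(1−γ) ≤ 2+5γ and 3/(γ(1−γ)) ≤ 19/ε. ∎

### 4.3 Combining the Two Generators

The learner of Theorem 1 is Algorithm 1 with the following input. Set γ = ε/8. For each integer b ≥ 1, let

$$n_b=b\lceil(10/\varepsilon)^5\rceil,\qquad\alpha_b=\frac{\gamma}{4n_b},\qquad w_b=\frac1{4b(b+1)}.$$

Whenever $\Delta_{n_b}(\alpha_b)$ is finite, include both PA(n_b,α_b,γ) and SP(n_b,α_b,γ), each with weight w_b. These weights sum to at most 1/2.

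If |𝒦| = m is finite, also include one exact version of Algorithm 3 for each kernel, with weight 1/(2m). It computes r_j = Σ_{i<j} τ_i y_i κ(x_i,x_j) directly and has no limit on the number of steps. This last ingredient is a routine combination of Crammer et al. (2006) and Vovk (1998), and we claim no novelty for it. It ensures that the learner also retains the standard guarantee for finite pools.

## 5 Optimality and Learnability

A sequence is *B-separable* if y_t f(x_t) ≥ 1 for all t, for some κ ∈ 𝒦 and some f ∈ ℋ_κ with ‖f‖ ≤ B. Let M*(𝒦,B) be the best mistake bound that a deterministic learner can guarantee on such sequences.

### 5.1 Comparison of the Dimensions

**Proposition 1** *For all n ≥ 1 and α ≥ 0,*

$$a(\alpha)\le\Delta_n(\alpha)\le2.5\,\min\{d(\alpha),\,n\,a(\alpha)\}\,\ln(8n).$$

*Proof* The first inequality is immediate. For the second, take an α-shattered tree of depth T with at most n anchors on each path, and walk down it at random as follows. At a node with probe (c,x) and threshold s, estimate κ(z,x) for each anchor z, using the estimator for entry probes with p = 1/(4n). Take the edge +1 exactly when the c-weighted sum of the estimates exceeds s.

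We may use one estimator for all entries, and then set D = d(α). Alternatively we may use a separate estimator for each anchor, and then set D = n a(α). Assume D is finite.

If all hints are truthful for the witness κ of a path, each weighted sum is within α of κ[u], so the walk follows that path. This takes at most nT estimates and at most D nonzero hints. Each path therefore has probability at least

$$(1-p)^{nT}(p/2)^D\ge(3/4)^T(8n)^{-D}.$$

Summing over the 2^T paths gives (3/2)^T ≤ (8n)^D, and 1/ln(3/2) < 2.5. ∎

For fixed ε and ‖f‖ ≤ B with B ≥ 1, the second term of (2) is thus O(1 + min{d(α), B²a(α)} ln 2B), at a scale α of order 1/B².

### 5.2 Minimax Mistake Bounds

None of the three dependences can be improved.

**Theorem 3** *Let B ≥ 1 and 0 ≤ α < 1/B², and let N be as in (3). Let h ≥ 0 be an integer and let m ∈ {1,2,…,∞}. Over families of at most m kernels, on arbitrary domains, the supremum of M\*(𝒦,B) has the following order, up to absolute constants.*

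| Constraint on 𝒦 | Worst-case mistake bound |
|---|---|
| $\Delta_{\lfloor N\rfloor}(\alpha)\le h$ | min{B² + ln m, N + h} |
| d(α) ≤ h | min{B² + ln m, N + h ln 2N} |
| a(α) ≤ h | min{B² + ln m, N + hN ln 2N} |

*The lower bounds also hold for the expected mistakes of randomized learners. For α ≥ 1/B², there is a family with d(α) = a(α) = 0, Δ_n(α) = 0 for all n, and M\*(𝒦,B) = ∞.*

The proof is in Appendix B.

### 5.3 Characterization of Learnable Families

We say that 𝒦 *has a bias term* if, for some R, the constant function 1 lies in every ℋ_κ with norm at most R. Replacing each κ by (1+κ)/2 achieves this with R = √2, and changes the dimensions only by halving the scale.

**Theorem 4** *For a family with a bias term, the following are equivalent:*

1. *M\*(𝒦,B) < ∞ for every B ≥ 1.*
2. *a(α) < ∞ for every α > 0.*
3. *Δ_n(α) < ∞ for every n and every α > 0.*

*Moreover, a(α) ≤ ⌈2/α⌉ · M\*(𝒦, 2(1+R)/α) for 0 < α < 1.*

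*Proof* Statement 2 implies 3 by Proposition 1, and 3 implies 1 by Theorem 2. Since a(α) = 0 for α ≥ 1, it remains to prove the final inequality.

Take an α-shattered tree of depth T consisting of entry probes with anchor z. Its thresholds lie in [−1,1]. Divide this interval into J = ⌈2/α⌉ parts of length at most α, and colour each node by the part containing its threshold.

We use a standard tree-colouring argument (cf. Alon et al. 2019). An *embedded tree* is a complete binary tree formed from internal nodes of the original, such that the +1 and −1 descendants of each node lie in its original +1 and −1 subtrees respectively. Let h_j be the largest depth of an embedded tree of colour j.

We claim that Σ_j h_j ≥ T, by induction on T. The vectors (h_j) of the two subtrees of the root each have sum at least T−1. If they differ, their coordinatewise maximum has sum at least T. If they agree, the root increases the coordinate of its own colour by one.

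Hence there is an embedded tree of depth at least T/J whose thresholds are all within α/2 of one number s* ∈ [−1,1]. An adversary descends this tree, presenting the point at each node and giving the label opposite to the learner's prediction. The resulting path extends to a path of the original tree, and so has a witness κ. The function

$$f=\frac2\alpha\big(\kappa(z,\cdot)-s^*\big)$$

has margin at least 1 on the sequence and norm at most 2(1+R)/α. Thus T/J ≤ M*(𝒦, 2(1+R)/α). ∎

Consequently, if a family with a bias term has any finite mistake bound at each margin, then one learner achieves (2) on all sequences, with a finite second term for every comparator.

### 5.4 Examples

**Gaussian kernels with a learned metric.** Let 𝒳 be a set of diameter at most 1 in a Hilbert space. Consider

$$\kappa_Q(x,x')=\exp\big(-\langle x-x',Q(x-x')\rangle\big),$$

where Q ranges over positive semidefinite operators of Hilbert–Schmidt norm at most ρ > 0. On an infinite-dimensional ball this family is not totally bounded in the uniform norm, so it cannot be replaced by a fine finite net. Nevertheless d(α) ≤ ρ²/α² for α > 0.

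To see this, follow a uniformly random path σ_1,…,σ_T in an α-shattered tree of entry probes. At a node with points z_t, x_t and threshold s_t, put W_t = (z_t−x_t)⊗(z_t−x_t), so that ‖W_t‖_HS ≤ 1. Necessarily s_t ∈ (0,1). The logarithm has derivative at least 1 on (0,1], so the witness Q satisfies σ_t(−⟨Q,W_t⟩ − ln s_t) > α. Both W_t and s_t are determined by the earlier signs. Summing and taking expectations therefore gives

$$\alpha T\le\rho\,\mathbb E\Big\|\sum_t\sigma_tW_t\Big\|_{\rm HS}\le\rho\sqrt T.$$

Theorem 1 and Proposition 1 now give, for ‖f‖ ≤ B with B ≥ 1 and in any dimension,

$$M\le(1+\varepsilon)F(\kappa_Q,f)+O_\varepsilon\big(1+\rho^2B^4\ln 2B\big).$$

**The entry dimension can be infinite for a learnable family.** Let 𝒳 = ℕ×{0,1}. For I ⊆ ℕ, let κ_I(x,x′) be 1 if x = x′ or if the two points share a first coordinate in I, and 0 otherwise. Then d(α) = ∞ for α < 1/2. For each z there are only two functions κ_I(z,·), so a(α) ≤ 1 and (2) is finite.

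**Finite pseudodimension does not suffice.** The kernels exp(−(x−x′)²/ω²) on [0,1], with ω > 0, are monotone in ω and have pseudodimension 1. Take the anchor 0, the points 4^{−j} and the widths 2·4^{−i}. The kernel value exceeds 0.77 when j ≥ i and is below 0.02 when j < i. Binary search over i, with threshold 0.4, shows that a(1/4) = ∞. By Theorem 4, this family with a bias term added has no finite mistake bound at some fixed margin.

## 6 Discussions and Future Directions

Three questions remain open.

First, our learners compute dimensions of subfamilies and sum over all runs of the generators. Unlike the algorithms of Hoi et al. (2013), they are not practical procedures. It would be useful to identify families for which (2) can be attained efficiently.

Second, we have not optimized the dependence on ε. We do not know whether coefficient exactly 1 on F is compatible with a second term linear in the anchored dimension.

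Third, Theorem 3 is tight over classes of families, while Theorem 4 determines the mistake bound of an individual family only up to polynomial changes of scale and polynomial factors in the norm. Particular families, including the first example above, may admit better exponents.

## 7 Conclusions

The number of kernels in the OMKC mistake bound can be replaced by the anchored dimension of the family, with a leading constant arbitrarily close to the optimal value 1. For families with a bias term, the resulting bound applies whenever online learning at every margin is possible. On separable data, the worst-case dependence on the norm, the scale, the dimension and the size of the family is determined up to absolute constants.

## Appendix A: Proof of Theorem 1

*Proof* Use the learner of Section 4.3, and let S be its list of M mistakes. Fix κ and f, and put

$$F=F(\kappa,f),\qquad b=\max\{1,\lceil\|f\|^2\rceil\},\qquad n=n_b,\qquad\alpha=\alpha_b.$$

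We may assume Δ = Δ_n(α) < ∞. We have γ ≤ 1/8, γλ ≤ 1/2, n ≥ 3b/γ⁵ and b ≤ F+1.

The inequality ln x ≤ x−1 gives ln(2b) ≤ ln(4/γ²) + γ²b/2 − 1. By Lemma 1, both generators of index b therefore have gain at most

$$\ln(1/w_b)\le\ln2+2\ln(2b)\le\gamma^2F+4\lambda.\tag{4}$$

We claim that

$$(1-2\gamma)M\le(1+4\gamma)F+\frac{(3\Delta+4)\lambda}{\gamma}.\tag{5}$$

*Case M ≤ n.* Lemma 3 and (4) give

$$(1-\gamma)M\le(1+8\gamma^2)F+(16\Delta+32)\lambda.$$

This implies (5), since γ ≤ 1/8.

*Case M > n.* Apply Lemma 4 to f/γ, with B² = b/γ². Here αB² = b/(4nγ) ≤ 1/2, so N ≤ 2b/γ² ≤ n. An example with y f(x)/γ < 1 has hinge loss more than 1−γ under f, so we may take E = F/(2(1−γ)). Furthermore,

$$3N\lambda\le\frac{6b\lambda}{\gamma^2}\le\frac{3b}{\gamma^3}\le\gamma^2n\le\gamma^2M.$$

Lemma 4 and (4) now give

$$\gamma\Big((1-\gamma)M-\frac{1+\gamma}{1-\gamma}F\Big)-\gamma^2M-3\Delta\lambda\le\gamma^2F+4\lambda.$$

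Dividing by γ and using (1+γ)/(1−γ) + γ ≤ 1+4γ proves (5).

For γ ≤ 1/8 we have (1+4γ)/(1−2γ) ≤ 1+8γ = 1+ε and 4/(γ(1−2γ)) ≤ 43/ε. Since λ = ln(32/ε), inequality (5) implies (2).

Finally, let |𝒦| = m. For the exact generator associated with κ, the proof of Lemma 3 has no estimation error and no hints, so its gain is at least (M−F)/8. Lemma 1 bounds this gain by ln(2m). ∎

## Appendix B: Proof of Theorem 3

*Proof* **Upper bounds.** Theorem 2 with ε = 1, together with Proposition 1, gives the second term of each minimum. Theorem 2 at scale 0, where N = B² and the dimension is at most log₂ m, gives the first term.

**Lower bounds.** Call a finite set *B-free* if each of its labellings is B-separable. Uniformly random labels on a B-free set Y force |Y|/2 expected mistakes from any learner. We repeatedly use the following fact: if κ(x,x′) = ⟨Φ(x),Φ(x′)⟩, then ⟨w,Φ(·)⟩ lies in ℋ_κ and has norm at most ‖w‖.

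Steps 1–3 construct √N-free sets under the constraints at scale 0. Step 4 transfers them to scale α, and Step 5 limits the number of kernels.

*Step 1: the terms N and h.* The single kernel 1[x=x′] has all dimensions 0 and makes ⌊N⌋ points √N-free. On a domain of h ≥ 1 points, consider the kernels y(x)y(x′), where y ranges over all labellings. They make the domain 1-free. There are at most 2^h of them, so all their dimensions are at most h.

The larger of these two sets gives the first row. It also gives the other two rows when h = 0 or when N is bounded by an absolute constant. From now on let h ≥ 1 and N ≥ 130·4⁷.

*Step 2: the term h ln 2N.* Let k = ⌊log₂ N⌋, q = 2^k and 𝒳 = 𝔽_q^h. For θ ∈ 𝔽_q^h, put

$$\kappa_\theta(x,x')=\mathbf 1[\theta\cdot x=\theta\cdot x'].$$

Consider a 0-shattered tree of entry probes, and let v_1, v_2,… be the differences z−x along the path that always takes the edge +1. The witness of a path that first leaves it at level t annihilates v_1,…,v_{t−1} but not v_t. These vectors are therefore linearly independent over 𝔽_q, and d(0) ≤ h.

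Fix a nonzero 𝔽_2-linear map ψ: 𝔽_q → 𝔽_2. The function x ↦ (−1)^{ψ(θ·x)} has squared norm at most q ≤ N under κ_θ. The map sending θ to the functional x ↦ ψ(θ·x) is injective. By counting, it yields every 𝔽_2-linear functional on 𝒳. An 𝔽_2-basis of 𝒳, which has hk elements, is thus √N-free.

*Step 3: the term hN ln 2N.* Let k ≥ 7 be the largest integer with 130·4^k ≤ N, and put q = 4^k. Choose I ⊂ 𝔽_q of size k, and let Z = I×𝔽_q. The q² *lines* {(i, si+t) : i ∈ I} have k points each. Two lines share at most one point, and each point lies on q lines. For each line L, choose independently a uniformly random subset C_L ⊆ L, called its *block*.

Let U ⊆ Z with |U| ≥ |Z|/8. The average of |L∩U| over the lines is at least k/8, so at least q²/16 lines have |L∩U| ≥ k/16. The probability that none of these has C_L = L∩U is at most

$$\exp(-2^{-k}q^2/16)=\exp(-2^kq/16)<2^{-kq}.$$

By a union bound, we can fix the blocks so that every such U contains a block of size at least k/16.

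Let 𝒰 be the family of unions of at most 16q pairwise disjoint blocks. Removing blocks greedily shows that every subset of Z is within Hamming distance |Z|/8 of a member of 𝒰. With H the binary entropy, this gives

$$|\mathcal U|\ge2^{(1-H(1/8))|Z|}>2^{H(1/16)|Z|}\ge\sum_{i\le|Z|/16}\binom{|Z|}{i}.$$

By the lemma of Sauer (1972), there is a set Y ⊆ Z with |Y| > kq/16 such that every subset of Y is the trace of a member of 𝒰.

Now take r = ⌈h/2⌉ disjoint copies of Z as the domain. A *cell* is a set whose part in each copy is a block or is empty. For each list D_1,…,D_{16q} of pairwise disjoint cells, include the kernel with feature map

$$\Phi(x)=2^{-1/2}\big(1,\mathbf 1_{D_1}(x),\dots,\mathbf 1_{D_{16q}}(x)\big).$$

Disjointness gives ‖Φ(x)‖ ≤ 1. The function $2\sum_j\mathbf 1_{D_j}-1$ has squared norm at most 2+128q ≤ N. Given any labelling of the r copies of Y, represent the positive points of each copy by a member of 𝒰, and let D_j collect the j-th block from each copy. This shows that these r|Y| = Ω(hN ln 2N) points are √N-free.

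It remains to bound a(0). For a fixed anchor z we have κ(z,·) = (1+1_D)/2, where D is the cell of the list containing z, or is empty if there is none. Consider the following predictor of membership in D.

- It provisionally treats z as a known member. If this proves wrong, it predicts "out" from then on.
- In a copy with fewer than two known members, it predicts "out" on all other points.
- Two known members of a copy determine the line, and hence the block, which it then uses to predict.

It errs at most once if D is empty, and at most 1+2(r−1) ≤ h times otherwise. A shattered tree forces an error at every level, so a(0) ≤ h.

*Step 4: from scale 0 to scale α.* Let 𝒦_0 be any of the families above, and define

$$\mathcal K=\{(1-\alpha)\kappa(x,x')+\alpha\,y(x)y(x'):\ \kappa\in\mathcal K_0,\ y:\mathcal X\to\{-1,+1\}\}.$$

The second summand changes any probe by at most α. Hence a tree α-shattered by 𝒦 is 0-shattered by 𝒦_0 once its thresholds are divided by 1−α. Each dimension of 𝒦 at scale α is therefore at most the corresponding dimension of 𝒦_0 at scale 0.

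Suppose f_0 ∈ ℋ_κ has ‖f_0‖² ≤ N and separates a labelling y of the free set with margin 1. Extend y arbitrarily to 𝒳, and take

$$\Phi(x)=\big(\sqrt{1-\alpha}\,\kappa(x,\cdot),\ \sqrt\alpha\,y(x)\big),\qquad w=B^2\big(\sqrt{1-\alpha}\,f_0/N,\ \sqrt\alpha\big).$$

By (3), (1−α)/N + α = 1/B². It follows that y(x)⟨w,Φ(x)⟩ ≥ 1 on the free set and that ‖w‖² ≤ B². So a set that is √N-free for 𝒦_0 is B-free for 𝒦.

*Step 5: at most m kernels.* If the free set has more than ⌊log₂ m⌋ points, keep only that many. Then keep one kernel for each labelling. This leaves at most m kernels and increases no dimension. Taking the better of this family and the single kernel 1[x=x′] on ⌊B²⌋ points gives the stated minimum, up to an absolute constant.

**The threshold.** On an infinite domain, take all kernels y(x)y(x′)/B² with y: 𝒳 → {−1,+1}. Every probe has its value in [−1/B², 1/B²], so no tree of positive depth is α-shattered when α ≥ 1/B². Each function y has norm B under its own kernel, so every finite set is B-free. ∎
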